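# Sharp Coherence Thresholds for OMP/OLS with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much mutual coherence $\mu$ orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) tolerate when the dictionary and the support are arbitrary but fixed, and the $k$ nonzero coefficients are drawn independently. For every symmetric or one-signed distribution with a finite mean, we compute the exact asymptotic threshold on $k\mu$. Below it, both algorithms succeed with probability tending to one. Above it, both fail on an explicit dictionary. Among symmetric distributions, the smallest threshold is $2/3$, and only constant magnitudes attain it. Uniform, normal and Laplacian coefficients attain the largest possible value, $1$. For these three distributions, we also show that a well-conditioned support is recovered up to sparsity almost $\mu^{-6/5}$.

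## I. Introduction

We study two greedy procedures for sparse approximation, OMP [1] and OLS [2]. Each adds one atom per iteration to an estimated support and then projects the data onto the selected atoms. OMP takes the atom most correlated with the residual, whereas OLS takes the one that reduces the residual most. As in [7], "Oxx" stands for either procedure.

The classical guarantee for Oxx is uniform: every $k$-sparse vector is recovered in $k$ steps if $\mu<1/(2k-1)$ [3]–[5], and this bound is tight [6]. In experiments, however, success depends strongly on the distribution of the coefficients [8].

Herzet, Drémeau and Soussen [7] explained part of this dependence through decay. They proved that Oxx succeeds if $\mu<1/k$ and the magnitudes, sorted in decreasing order, satisfy
$$|x|_{(i)}>\frac{2\mu(k-i)}{1-i\mu}\,|x|_{(i+1)},\qquad 1\le i<k.\tag{1}$$
They also showed that no decay suffices at $\mu=1/k$, and they compared five distributions by the frequency with which (1) holds for $k=5$. This comparison degenerates as $k$ grows. If $k\mu\ge c>1/2$, then (1) requires an exponentially large ratio between two fixed sample quantiles, so its probability tends to zero for every distribution.

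Condition (1) protects against a dictionary chosen after the coefficients. We ask what happens when the dictionary is chosen first: *where, between $k\mu=1/2$ and $k\mu=1$, is the true threshold of a given distribution?*

The closest probabilistic result is due to Schnass [9]. For random signs on a well-conditioned support, it guarantees the success of OMP when $k\mu^2$, multiplied by the number of ranks over which the magnitudes drop by a constant factor, is small. For independent coefficients this number is of order $k$, so the condition asks for a small value of $k\mu$. Other analyses randomize the support [10]–[12] or the dictionary [13], or use many data vectors [14]. We are not aware of an exact distribution-dependent threshold for a prescribed support.

We compute this threshold by showing that the equiangular dictionary used in [6], [7] is asymptotically the worst one. The main difficulty is that the order of selection depends on the coefficients and can take exponentially many values. We handle it by approximating a whole run of Oxx with an element of a small deterministic family.

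Section II states and discusses the results. Section III contains the proofs.

## II. Context and Main Results

Let $y=Ax$, where $A\in\mathbb R^{m\times n}$ has unit columns $a_j$ and coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. The support of $x$ is $Q^\star=\{1,\dots,k\}$. The coefficients $x_1,\dots,x_k$ are independent copies of a variable $X$ with
$$\mathbb P(X=0)=0,\qquad \mathbb E|X|<\infty .$$
The dictionary may depend on $k$ and on the law of $X$, but not on the draw. Oxx *succeeds* if its first $k$ selections lie in $Q^\star$, however ties are broken. We write "w.h.p." for "with probability tending to one as $k\to\infty$".

Call $c$ *admissible* if Oxx succeeds w.h.p. for every sequence of dictionaries with $k\mu\le c$ and $\log n=o(k)$. The *threshold* $c^\star$ is the supremum of the admissible values.

For $\mu\le1/k$, the *simplex dictionary* consists of $k+1$ unit vectors whose pairwise inner products all equal $-\mu$. By [7, Th. 2], Oxx fails on this dictionary for every $x$ with support $Q^\star$ when $\mu=1/k$. Hence $c^\star\le1$.

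### A. Arbitrary and One-Signed Distributions

Define
$$\kappa_0=\max\Big\{0,\ \sup_{u>0,\ s=\pm1}\mathbb E\Big[\Big(\frac{2|X|}{u}-1\Big)\mathbf 1\{0<sX\le u\}\Big]\Big\}.$$

**Theorem 1.** *For every law, $c^\star\ge1/(1+\kappa_0)$.*

*Conversely, if $X>0$ almost surely, equality holds: for every $c>1/(1+\kappa_0)$, Oxx fails w.h.p. on a sequence of simplex dictionaries with $k\mu\le c$.*

A density $p$ that is nonincreasing on $(0,u)$ satisfies $\int_0^u(2t/u-1)p(t)\,dt\le0$. This gives the following consequence.

**Corollary 1.** *If $X$ has a unimodal density with mode $0$, then $c^\star=1$.*

Typical normal vectors therefore reach the limit $1/k$, which (1) approaches only for vectors of exponential dynamic range.

### B. Symmetric Distributions

When both signs occur, the worst case is a run that removes the coefficients of one sign early. The remaining ones then add up coherently on a wrong atom. The threshold depends on whether such a run can be sustained.

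For $0\le l<u$, let
$$\kappa(l,u)=\mathbb E\Big[\Big(\frac{2X}{u-l}-1\Big)\mathbf 1\{-l\le X\le u\}\Big].$$
A *ladder* is a nondecreasing function $h:[0,a)\to(0,a]$, with $0<a<\infty$, such that $h(l)>l$ for all $l$. It describes intervals $[-l,h(l)]$ that shrink from the symmetric interval $[-a,a]$ to a one-sided one. Define
$$\kappa^\star=\max\Big\{0,\ \sup_{\text{ladders }h}\ \inf_{0\le l<a}\kappa(l,h(l))\Big\}.$$

**Theorem 2.** *If $X$ is symmetric, then for both OMP and OLS,*
$$c^\star=\frac1{1+\kappa^\star}.$$
*For every $c>c^\star$, Oxx fails w.h.p. on a sequence of simplex dictionaries with $k\mu\le c$.*

Taking $l=0$ shows that $\kappa^\star\le\kappa_0\le1/2$ for symmetric laws. If $\kappa_0=1/2$, then $|X|/u_j\to1$ in probability along some sequence $u_j$, so $|X|$ is constant. If $|X|=1$, the ladder $h\equiv1$ on $[0,1)$ gives $\kappa^\star=1/2$. We obtain an exact form of the common belief that flat vectors are the hardest [7], [8].

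**Corollary 2.** *Every symmetric law has $c^\star\ge2/3$, with equality if and only if $|X|$ is constant.*

Some values are listed below.

| Law of $X$ | $c^\star$ |
|---|---|
| Constant | $1/2$ |
| Uniform on $\{-1,1\}$ | $2/3$ |
| Uniform on $\{\pm1,\pm3,\dots,\pm(q-1)\}$, $q$ even | $q/(q+1)$ |
| Uniform on $[-1,-\theta]\cup[\theta,1]$ | $2/(2+\theta)$ |
| Centered uniform, normal or Laplacian | $1$ |

In the three middle rows, the supremum defining $\kappa_0$ is attained at $u=1$, and the ladder $h\equiv1$ gives $\kappa^\star=\kappa_0$. The two constants can differ. If $X$ is symmetric and $|X|$ equals $1$ with probability $4/5$ and $1/20$ otherwise, then $\kappa_0=31/100$ while $\kappa^\star=\kappa(1/20,1)=23/95$.

### C. Close to and Beyond the Limit $1/k$

Let $\lambda$ be the smallest eigenvalue of $A_{Q^\star}^TA_{Q^\star}$. The next result shows that, for the laws in the last row, the obstruction at $k\mu=1$ comes only from the loss of conditioning.

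**Theorem 3.** *Let $X$ have finite moments of all orders and a bounded even density that is nonincreasing on $[0,\infty)$. Fix $\gamma>0$. If $\log n\le k^{2/3}$ and*
$$\mu^2k^{5/3+\gamma}\le\lambda,\tag{2}$$
*then Oxx succeeds w.h.p.*

Since $\lambda\ge1-k\mu$, condition (2) holds whenever $k\mu\le1-k^{-1/3+\gamma}$. This sharpens Corollary 1 for these laws. If instead $\lambda$ is bounded away from zero, (2) allows $k$ to be any power of $1/\mu$ smaller than $6/5$, which is beyond the square-root bottleneck. No bound on the largest eigenvalue is assumed.

Some hypothesis on the law is necessary. By Theorem 2, random signs fail on simplex dictionaries with $k\mu\le0.7$, although these satisfy (2) for $\gamma<1/3$ and large $k$.

## III. Technical Details

Section III-A describes one iteration of Oxx, Section III-B gives the lemmas, and Section III-C proves the theorems. We use the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms [15]. In the sufficient conditions, $\mu$ may be any upper bound on the coherence.

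### A. OMP and OLS

Suppose that $Q\subsetneq Q^\star$ has been selected, and let $R=Q^\star\setminus Q$. The residual equals $Az$, where $z$ is supported on $Q^\star$ and $z_R=x_R$. Set
$$E=A^TA-I,\qquad f=Ez,\qquad M=\|f\|_\infty,\qquad \tau=\|z+f\|_\infty,\qquad \mathcal E=\|Az\|_2^2 .$$
The correlations of the atoms with the residual are the entries of $z+f$. They equal $x_i+f_i$ on $R$, equal $f_j$ outside $Q^\star$, and vanish on $Q$. Thus
$$z_Q=-f_Q,\qquad M\le\mu\|z\|_1,\qquad \|x_R\|_\infty\le\tau+M.\tag{3}$$

Let $\tilde a_j$ be the projection of $a_j$ onto the orthogonal complement of the selected atoms. Over $j\notin Q$, OMP maximizes $|z_j+f_j|$ and OLS maximizes $|z_j+f_j|/\|\tilde a_j\|_2$. Selecting $j$ decreases $\mathcal E$ by the square of the latter ratio.

### B. Some Useful Lemmas

**Lemma 1.** *Assume $k\mu^2<\lambda$. The next atom selected by Oxx has absolute correlation at least $(1-k\mu^2/\lambda)\tau$, and it decreases $\mathcal E$ by at least $\tau^2$. It belongs to $R$ if*
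$$|R|\,(\mu+k\mu^2/\lambda)\le1/4.\tag{4}$$

*Proof.* The first two claims follow from $1-k\mu^2/\lambda\le\|\tilde a_j\|_2^2\le1$.

Since $z_Q=-(A_Q^TA_Q)^{-1}A_Q^TA_Rx_R$, we have $\|z_Q\|_1\le k\mu\|x_R\|_1/\lambda$. Under (4), it follows from (3) that $M\le\|x_R\|_\infty/4$, and hence that $\tau>0$ and $M\le\tau/3$. A wrong atom has absolute correlation at most $M$, while the selected one has at least $3\tau/4$. $\square$

The next lemma is Maurey's empirical method [16]. Let
$$\mathcal H_B=\{(Ez)_{Q^\star}:\ \operatorname{supp}z\subseteq Q^\star,\ \mu\|z\|_1\le B\}.$$

**Lemma 2.** *For $0<s\le B$, the set $\mathcal H_B$ contains an $s$-net for the sup norm whose cardinality has logarithm $O(B^2s^{-2}\log^2k)$.*

*Proof.* The set is the convex hull of $2k$ vectors with entries in $[-B,B]$. Write a given point as the mean of a random one of these vectors. By Hoeffding's inequality, some average of $q=\lceil2B^2s^{-2}\log(4k)\rceil$ draws is within $s$ of the point. There are at most $(2k)^q$ such averages. $\square$

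For a fixed $\epsilon>0$ and $l,u\ge0$, define
$$D(l,u)=\mathbb E\big[(2X-u+l)\mathbf 1\{-l\le X\le u\}\big]-\epsilon(u-l).$$
For $l<u$, this equals $(u-l)(\kappa(l,u)-\epsilon)$. The following lemma extracts an approximate ladder from any failure.

**Lemma 3.** *Let $k\mu\le1/(1+\epsilon)$ and $\log n=o(k)$. There are $b,C>0$, depending only on $\epsilon$ and the law of $X$, such that for each $\eta\in(0,1)$ the following holds w.h.p. If Oxx fails, there is a nondecreasing function $h:[0,\infty)\to[b,\infty)$ with $l\le h(l)\le l+C$ such that:*

1. *$D(0,h(0))\ge-C\eta$, for the law of $X$ or that of $-X$;*
2. *if $X$ is symmetric, $D(l,h(l))\ge-C\eta$ for all $l\ge0$.*

*Proof.* Take $k\mu=1/(1+\epsilon)$. Index the states of a failing run by the number $s=0,\dots,T$ of completed iterations, the first wrong atom being selected from state $T$.

*Step 1: preliminary bounds.* W.h.p., $\|x\|_1\le2k\,\mathbb E|X|$ and $\|x\|_\infty=o(k)$. By (3), $\|z\|_1\le\|x\|_1+k\mu\|z\|_1$, so $M_s\le\|x\|_1/(\epsilon k)$.

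When $i\in R$ is selected, the increment $\delta z$ of $z$ is supported on $Q\cup\{i\}$. On this set, $(I+E)\delta z$ has the single nonzero entry $-(x_i+f_i(s))$. Therefore
$$\|f(s+1)-f(s)\|_\infty\le\mu\|\delta z\|_1\le\frac{|x_i|+M_s}{\epsilon k}.$$
Some constant $K\ge1$ thus bounds every $M_s$, as well as the total sup-norm length of the path $f(0),\dots,f(T)$.

Since $\lambda\ge1-k\mu$ and $\tau_s=o(k)$, Lemma 1 shows that each selected atom has absolute correlation at least $\tau_s-\eta$. In particular, $\tau_T-M_T\le\eta$. Lemma 1 also gives $|R_T|>\epsilon k/4$. Choose $b>0$ with $\mathbb P(|X|\le b)<\epsilon/4$. Then, w.h.p., $\|x_{R_T}\|_\infty\ge b$, and hence $\tau_s+M_s\ge b$ for all $s\le T$.

*Step 2: definition of $h$.* Given $l\ge0$, let $t$ be the first state with $\tau_t-M_t\le l+8\eta$. Put
$$V=\max\Big\{l+8\eta,\ \min_{s\le t}(\tau_s+M_s)\Big\},\qquad u=h(l)=V+8\eta .$$
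As $l$ increases, $t$ does not increase, so $h$ is nondecreasing. Moreover $h\ge b$ and
$$0\le u-l\le2M_t+16\eta.\tag{5}$$

Assume from now on that $l=0$ or that $X$ is symmetric. In both cases $\mathbb E[X\mathbf 1\{|X|\le l\}]=0$, so
$$D(l,u)\ge-(1+\epsilon)(u-l).\tag{6}$$
This settles the case $V=l+8\eta$. We may therefore assume that $V=\min_{s\le t}(\tau_s+M_s)\le k$.

*Step 3: a short description of $R_t$.* For $i\le k$, let
$$p_i^\pm=\min\Big\{V,\ \min_{s<t}\big(\tau_s\mp f_i(s)\big)\Big\}\in[l+8\eta,V].$$
If $i\in R_t$, then $-p_i^-\le x_i\le p_i^+$. If $i$ has already been selected, then $x_i\ge p_i^+-\eta$ or $x_i\le-p_i^-+\eta$.

Split the states $s<t$ into at most $K/\eta+1$ blocks, in each of which $f$ stays within $\eta$ of its first value. On each block, replace $f_{Q^\star}$ by a single point of an $\eta$-net of $\mathcal H_K$. Round $V$, and the minimum of $\tau_s$ over each block, down to multiples of $\eta$ in $[0,k]$. This produces vectors $\hat p^\pm$ within $3\eta$ of $p^\pm$. By Lemma 2, they belong to a deterministic family of size $\exp(O(\log^2k))$.

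Let $I_i=[-\hat p_i^-+5\eta,\ \hat p_i^+-5\eta]$, and let $J_i$ be its closed $8\eta$-neighborhood. Then
$$[-l,l]\subseteq I_i\subseteq J_i\subseteq[-u,u],\qquad x_i\in I_i\ \Rightarrow\ i\in R_t\ \Rightarrow\ x_i\in J_i.\tag{7}$$

*Step 4: averaging.* Choose $j$ with $|f_j(t)|=M_t$, and put $\omega_i=\pm E_{ji}/\mu\in[-1,1]$, using the sign of $f_j(t)$. By (3),
$$M_t\le\mu\sum_{i\in R_t}\omega_ix_i+\mu(k-|R_t|)M_t .$$
Let $\hat M$ be $M_t$ rounded down to a multiple of $\eta$. Define $\phi_i(v)$ to be $\omega_iv-\hat M$ on $I_i$, the positive part of this quantity on $J_i\setminus I_i$, and $0$ elsewhere. Dividing by $k\mu$ and using (7), we get
$$\epsilon\hat M\le\frac1k\sum_{i\in R_t}(\omega_ix_i-\hat M)\le\frac1k\sum_{i\le k}\phi_i(x_i).$$

The tuple $(\phi_i)$ belongs to a deterministic family of size $n\exp(O(\log^2k))=e^{o(k)}$, and $|\phi_i(v)|\le|v|+K$. Choose $v_0$ with $\mathbb E[(|X|+K)\mathbf 1\{|X|>v_0\}]\le\eta/4$. The law of large numbers for this envelope controls the terms with $|x_i|>v_0$. Hoeffding's inequality and a union bound over the family control the others. Thus, w.h.p. and simultaneously for all $l$ under consideration,
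$$\epsilon\hat M\le\max_i\mathbb E\phi_i(X)+\eta,\tag{8}$$
where the expectation is over $X$ only.

*Step 5: the worst interval.* Take an index $i$ attaining the maximum in (8). The expectation is convex in $\omega_i$, so we may assume $\omega_i=\pm1$. After possibly replacing $X$ by $-X$ and reflecting the intervals, we may assume $\omega_i=1$. Let $p$ be the right endpoint of $I_i$.

If $p<\hat M$, then $\phi_i(v)\le v\mathbf 1\{|v|\le l\}+8\eta$. So (8) gives $\hat M\le9\eta/\epsilon$, and the conclusion follows from (5) and (6).

If $p\ge\hat M$, then $\phi_i(v)\le(v-\hat M)\mathbf 1\{-l\le v\le u\}$. By (8), the function
$$\theta\mapsto\mathbb E\big[(X-\theta)\mathbf 1\{-l\le X\le u\}\big]-\epsilon\theta$$
is at least $-\eta$ at $\theta=\hat M$. It is decreasing and $(1+\epsilon)$-Lipschitz, and it equals $D(l,u)/2$ at $\theta=(u-l)/2$. By (5), $(u-l)/2\le\hat M+9\eta$, which completes the proof. $\square$

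The last lemma is used only for Theorem 3. Set
$$w=k^{-1/3},\qquad \Delta=\lceil k^{2/3}\log^3k\rceil,\qquad \Sigma=\{(1+w)^j:j\in\mathbb Z\}\cap[1/k,k],$$
and $\varphi_\sigma(v,\xi)=v(v+\xi)\mathbf 1\{|v+\xi|\le\sigma\}$. Let $N$ be the negative part of the symmetric matrix $E_{Q^\star Q^\star}$, divided by $1-\lambda/2$. Then $0\preceq N\preceq I$ and $\|N\|_F\le2k\mu$.

**Lemma 4.** *Under the hypotheses of Theorem 3, the following hold w.h.p. For all $\sigma\in\Sigma$ and $\xi\in\mathcal H_{\sigma/8}$,*
$$\sum_{i\le k}\varphi_\sigma(x_i,\xi_i)\le\sum_{i\le k}\varphi_\sigma(x_i,0)+\Delta\sigma^2/2.\tag{9}$$
*For all $t\in[1/k,k/2]$ and $z\in\mathbb R^k$ with $\|z\|_2^2\le2kt^2/\lambda$,*
$$\sum_{i\le k}\min\{(x_i-(Nz)_i)^2,t^2\}\ge\sum_{i\le k}\min\{x_i^2,t^2\}-\Delta t^2.\tag{10}$$

*Proof.* The proof uses only that the density is even and unimodal. We may thus fix a scale in $\Sigma$, normalize it to $1$, and finish with a union bound over $\Sigma$. Write $\varphi=\varphi_1$.

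*Proof of (9).* We first show that
$$\mathbb E\varphi(X,\theta)\le\mathbb E\varphi(X,0)\qquad\text{for }|\theta|\le1/8.\tag{11}$$
The law of $X$ is a mixture of uniform laws on intervals $[-a,a]$, so it suffices to treat one of these, with $\theta\ge0$. We integrate $v(v+\theta)$ over $[-a,a]\cap[-1-\theta,1-\theta]$. Enlarge this domain to the first interval if $a\le1$, and to the second if $a>1$. The integrand is nonnegative on the added part. The enlarged integral equals that of $v^2$ over $|v|\le\min(a,1)$, which proves (11).

If $|\theta|,|\theta'|\le1/8$ and $|\theta-\theta'|\le s\le1/8$, then
$$|\varphi(v,\theta)-\varphi(v,\theta')|\le\Gamma_s(v,\theta):=2s+2\cdot\mathbf 1\big\{\big||v+\theta|-1\big|\le s\big\}.$$
An even unimodal density is at most $1$ on $|v|\ge1/2$. Hence $\Gamma_s(X,\theta)$ is bounded and has first and second moments $O(s)$.

Take the nets of $\mathcal H_{1/8}$ given by Lemma 2 at the dyadic scales $s$ from $1/8$, where the net is $\{0\}$, down to a scale $s_*\in(w/2,w]$. Approximate $\xi$ by a point $\xi^*$ of the finest net, and join $\xi^*$ to $0$ by successive approximations in the coarser nets. By Bernstein's inequality and a union bound, with probability $1-O(k^{-2})$, the centered sum of the increments of $\varphi$ along every link of scale $s$ is
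$$O\big(\sqrt{k/s}\,\log k+s^{-2}\log^2k\big).$$
The same argument gives $\sum_i\Gamma_{s_*}(x_i,\xi_i^*)=O(k^{2/3}\log^2k)$ for every $\xi^*$. Summing over the scales and applying (11) to the entries of $\xi^*$, we obtain (9) with an error $O(k^{2/3}\log^2k)$. The choice of $s_*$ is the balance familiar from cube-root asymptotics [17].

*Proof of (10).* Let $\psi(v)=\min(v^2,1)$. Let $Z$ be the supremum, over $\|z\|_2^2\le2k/\lambda$, of the absolute deviation of $\sum_i[\psi(x_i-(Nz)_i)-\psi(x_i)]$ from its mean.

The contraction inequality [18, Th. 4.12] states that applying $L$-Lipschitz functions vanishing at $0$ to the coordinates multiplies the expected absolute supremum of a Rademacher process by at most $2L$. Combined with symmetrization and (2), it gives
$$\mathbb EZ\le8\sqrt{2k/\lambda}\,\|N\|_F=o(k^{2/3}).$$
By McDiarmid's inequality, $Z\le k^{2/3}$ except with probability $\exp(-\Omega(k^{1/3}))$.

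Moreover, $\mathbb E\psi(X-\theta)\ge\mathbb E\psi(X)$ for every $\theta$, because a centered interval has the largest mass among intervals of its length. This is the one-dimensional case of Anderson's inequality [19]. It proves (10) on $\Sigma$ with error $k^{2/3}t^2$. Rounding a general $t$ up to $\Sigma$ changes each sum by at most $3wkt^2$. $\square$

### C. Proofs of the Main Results

#### 1) Proofs of the Sufficient Conditions

*Proof of the direct parts of Theorems 1 and 2.* Suppose that $c=1/(1+\epsilon)$, with $\epsilon>0$, is not admissible. The failure probability then does not tend to zero, so a function $h_\eta$ as in Lemma 3 exists for every $\eta$. By Helly's selection theorem, these functions converge pointwise, along some sequence $\eta\to0$, to a nondecreasing $h$ with $h(l)\ge\max(l,b)$.

The function $D(l,\cdot)$ is upper semicontinuous, since its integrand is nonnegative at $X=u$. Hence $D(0,h(0))\ge0$ for $X$ or for $-X$. This gives $\kappa_0\ge\epsilon$ and proves the direct part of Theorem 1.

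If $X$ is symmetric, then $D(l,h(l))\ge0$ for every $l$. Set $l_0=0$ and $l_{j+1}=h(l_j)$. By symmetry,
$$\epsilon(l_{j+1}-l_j)\le2\,\mathbb E\big[X\mathbf 1\{l_j<X\le l_{j+1}\}\big],$$
so $l_j$ increases to a finite limit $a\ge b$. Each $l<a$ lies in some $[l_j,l_{j+1})$, and then $l<l_{j+1}\le h(l)\le l_{j+2}\le a$. The restriction of $h$ to $[0,a)$ is therefore a ladder, and $\kappa^\star\ge\epsilon$. $\square$

*Proof of Theorem 3.* We may assume $\gamma<1/3$. We may also assume $k\mu\ge1/2$, since otherwise the classical guarantee applies. Write $\alpha\lesssim\beta$ for $\alpha\le k^{o(1)}\beta$.

Let $t_1<\dots<t_k$ be the sorted magnitudes. Put $t_j=t_k$ for $j>k$ and $e_j=t_1^2+\dots+t_j^2$. Let $x^{(r)}$ be the vector that keeps only the $r$ nonzero entries of $x$ of smallest magnitude. W.h.p., the conclusions of Lemma 4 and the following two properties hold.

**(a)** We have $j/k\lesssim t_j\lesssim j/k$ for $k^{2/3}\le j\le2k$. Every interval $I$ contains $\lesssim k|I|+\sqrt k$ of the $k$ magnitudes.

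Indeed, $t_k\lesssim1$ by the moment hypothesis. The distribution function $F$ of $|X|$ is concave and Lipschitz, so $F(t)$ is of order $\min(t,1)$. The empirical distribution function is w.h.p. uniformly within $k^{-1/2}\log k$ of $F$.

**(b)** For every $r$, the entries of $Ex^{(r)}$ are at most $wt_r$ in absolute value on $Q^\star$, and at most $t_r/100$ elsewhere.

Indeed, condition on the magnitudes and apply Hoeffding's inequality to the signs. The variance proxy is $k\mu^2t_r^2\le k^{-2/3-\gamma}t_r^2$, and a union bound concludes.

Put $r_0=k^{2/3+\gamma/2}$. By (2), condition (4) holds whenever $|R|\le r_0$, so only the states with $r=|R|\ge r_0$ need attention. For such a state, write $t=t_r$ and $\zeta=z-x^{(r)}$, and call the state *regular* if
$$\mu\|\zeta\|_1\le t/10 .$$
We prove by induction that all these states are regular.

*Step 1: consequences of regularity.* Suppose that the current state and all earlier ones are regular. By (b) and (3), $M\le t/9$, $\tau\ge8t/9$ and $\|x_R\|_\infty\le9\tau/8$. By Lemma 1, the next atom lies in $R$ and its coefficient has magnitude at least $t/2$. The same argument at the earlier states shows that $|x_i|\ge t/2$ for $i\in Q$.

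Let $\xi=(E\zeta)_{Q^\star}$, and choose $\sigma\in\Sigma$ between $(1+2w)\tau$ and $(1+4w)\tau$. Then $\xi\in\mathcal H_{\sigma/8}$. We have $|x_i+\xi_i|\le\sigma$ on $R$ and $x_i(x_i+\xi_i)\ge0$ on $Q$. Using (b) and then (9),
$$\mathcal E=\sum_{i\in R}x_i(x_i+f_i)\le\sum_{i\le k}\varphi_\sigma(x_i,\xi_i)+2wk\tau^2\le\sum_{|x_i|\le(1+4w)\tau}x_i^2+\Delta\tau^2 .$$
For $\Delta<j\le k$, it follows that
$$\mathcal E>e_j\quad\Longrightarrow\quad(1+4w)\tau\ge t_{j-\Delta},\tag{12}$$
since otherwise $\mathcal E\le e_{j-\Delta}+\Delta t_{j-\Delta}^2\le e_j$.

*Step 2: the residual energy is nearly that of the sorted order.* Suppose that the states $0,\dots,g-1$ are regular, and consider state $g$, with $r=k-g\ge r_0$. By (b), the initial energy is at most $e_{k+\Delta}$.

Consider the indices $j\equiv k\pmod\Delta$ with $2\Delta\le j\le k$, and put $q_j=(t_{j+\Delta}/t_{j-\Delta})^2$. By (12) and Lemma 1, at most $1+(1+4w)^2\Delta q_j$ of the earlier states have energy in $(e_j,e_{j+\Delta}]$. By (a), $q_j\lesssim1$, and telescoping gives
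$$\sum_j(q_j-1)\le\max_jq_j\cdot\sum_j\log q_j\lesssim1 .$$
Summing the counts, we find that $\mathcal E>e_j$ at state $g$ implies $g\le k-j+\ell$, for an integer $\ell$ with $2\Delta\le\ell\lesssim k^{2/3}$. Equivalently, it implies $j\le r+\ell$. Hence
$$\mathcal E\le e_{r+\ell+\Delta}\le e_r+k^{2/3+o(1)}t^2,\tag{13}$$
where the last inequality uses $\ell+\Delta\le r$ and (a).

*Step 3: state $g$ is regular.* By (13), $\|z\|_2^2\le\mathcal E/\lambda\le2kt^2/\lambda$. Since $z_R=x_R$, inequality (10) gives
$$\|(I-N)z\|_2^2+gt^2\ge\sum_{i\le k}\min\{(x_i-(Nz)_i)^2,t^2\}\ge e_r+gt^2-\Delta t^2 .$$
On the other hand,
$$A_{Q^\star}^TA_{Q^\star}\succeq\tfrac\lambda2I+(1-\tfrac\lambda2)(I-N)\succeq\tfrac\lambda2I+(1-\tfrac\lambda2)(I-N)^2 .$$
Combining these two bounds with (13),
$$Y:=\|z\|_2^2-e_r\lesssim k^{2/3}t^2/\lambda .$$

Let $W$ be the symmetric difference of $R$ and the support of $x^{(r)}$. Both sets have $r$ elements, so
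$$Y=\|z_Q\|_2^2+\sum_{i\in W}|x_i^2-t^2|,\qquad \|\zeta\|_1\le\sqrt{kY}+\sum_{i\in W}|x_i| .$$
Take $s=1/(\mu k^{1+\gamma/4})\le1$. By (a), the indices with $\big||x_i|-t\big|\le st$ contribute $\lesssim(ks+\sqrt k)t$ to the last sum. Every other index satisfies $|x_i|\le|x_i^2-t^2|/(st)$. By (2),
$$\mu\|\zeta\|_1\lesssim\mu\sqrt{kY}+\mu(ks+\sqrt k)\,t+\frac{\mu Y}{st}\lesssim k^{-\gamma/4}t .$$
So state $g$ is regular for large $k$. The argument includes $g=0$, and its $k^{o(1)}$ factors do not depend on $g$. This completes the induction. $\square$

#### 2) Proof of the Converse Parts of Theorems 1 and 2

If the relevant constant, $\kappa_0$ or $\kappa^\star$, is zero, the example with $\mu=1/k$ applies. Otherwise, take any $\epsilon>0$ smaller than this constant and consider the simplex dictionary with
$$1+1/\mu=(1+\epsilon)k .$$
Since $k\mu\to1/(1+\epsilon)$, it suffices to show that Oxx fails w.h.p. on this dictionary.

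*The dynamics.* The Gram matrix is $(1+\mu)I-\mu\mathbf 1\mathbf 1^T$. The correlations are therefore $(1+\mu)(z_j-\bar x)$, with $\bar x=\sum_jz_j/((1+\epsilon)k)$. They vanish on $Q$, so
$$\bar x=\frac{\sum_{i\in R}x_i}{|R|+\epsilon k}.$$
All unselected atoms have the same projected norm. Hence OMP and OLS follow the same rule: among the remaining coefficients and the value $x_{k+1}=0$, select a value farthest from $\bar x$. The selected value is always an extreme one. Removing it moves $\bar x$ away from it, so equal values are removed consecutively.

Draw the coefficients from one infinite sequence, and let $\hat{\mathbb P}$ and $\hat D$ be the empirical versions of $\mathbb P$ and $D$. By the Glivenko–Cantelli theorem, almost surely $\hat{\mathbb P}\to\mathbb P$ uniformly on intervals and $\hat D\to D$ uniformly on bounded sets. Fix such a realization, and suppose that a successful run exists for infinitely many $k$. We derive a contradiction.

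Let $-L(u)$ be the minimum of $0$ and the remaining coefficients at the first removal of a coefficient in $(0,u]$. The function $L$ is nondecreasing. At that moment, $R=\{i\le k:-L(u)\le x_i\le u\}$ and $\bar x\le(u-L(u))/2$. Symmetrically, let $U(l)$ be the maximum of $0$ and the remaining coefficients at the first removal in $[-l,0)$. Then
$$\hat D(L(u),u)\le0,\qquad \hat D(l,U(l))\ge0.\tag{14}$$

*Converse of Theorem 1.* Choose $u$ with $D(0,u)>0$. All coefficients are positive, so $L(u)=0$, and (14) fails for large $k$. $\square$

*Converse of Theorem 2.* Choose a ladder and $\delta>0$ such that
$$D(l,h(l))\ge\delta\,(h(l)-l),\qquad 0\le l<a.\tag{15}$$

*Step 1: the top of the ladder.* Replace $a$ by the smallest $a'>0$ such that $h\le a'$ on $[0,a')$. This minimum exists and is at least $h(0)$. Then $h(l)-l$ is bounded away from zero on every $[0,l_1]$ with $l_1<a$. Otherwise $l$ and $h(l)$ would have a common limit along some sequence, and this limit would be a smaller valid $a'$. In particular, the iterates of $h$ from any starting point reach $a$ or converge to it.

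We claim that there are $l_1\in(a/3,a)$ and $\rho'>\rho>0$ such that
$$\mathbb P(l<X\le a)\ge\rho'(a-l)\quad\text{for }l\in[l_1,a],\qquad (3l_1-a)\rho>\epsilon+\mathbb P(|X|\le a).\tag{16}$$
If $\mathbb P(X=a)>0$, take $\rho$ large, $\rho'=2\rho$, and then $l_1$ close to $a$. Otherwise, (15) and symmetry give, for $l\ge l_1$,
$$2a\,\mathbb P(l<X\le h(l))\ge(h(l)-l)\big(\epsilon+\delta+\mathbb P(|X|\le l_1)\big).$$
Summing along the iterates of $h$ gives the first part of (16), with $2a\rho'=\epsilon+\delta+\mathbb P(|X|\le l_1)$. The second part follows for $l_1$ close to $a$ and $\rho$ close to $\rho'$.

On $[l_1,a]$, put $d(u)=\mathbb P(u<X\le a)-\rho(a-u)\ge0$. Say that a sequence $u_k\in[l_1,a]$ *approaches the top* if $d(u_k)\to0$. By (16), this implies both $u_k\to a$ and $\mathbb P(u_k<X\le a)\to0$.

For $l\in[l_1,a]$ and $l_1\le v\le u\le a$, the definition of $D$ gives
$$D(l,u)-D(l,v)\ge(3l_1-a)\,\mathbb P(v<X\le u)-(u-v)\big(\epsilon+\mathbb P(|X|\le a)\big).\tag{17}$$
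The same inequality holds for $\hat D$ and $\hat{\mathbb P}$. Since $D(l,l)=0$, (16) and (17) imply
$$D(l,a)\ge(3l_1-a)\,d(l).\tag{18}$$

*Step 2: a successful run stays balanced near the top.* We show that if $u_k$ approaches the top, then for large $k$,
$$L(u_k)>l_1\qquad\text{and}\qquad U(u_k)>l_1.\tag{19}$$
Suppose that $L(u_k)\le l_1$ infinitely often. By (15), $\mathbb P(0<X\le h(0))>0$, so the map $l\mapsto L(\min\{h(l),u_k\})$ is defined for large $k$. It is a nondecreasing map from $[0,l_1]$ to itself, and therefore has a fixed point $l$. By (14) and (15),
$$0\ge\hat D\big(l,\min\{h(l),u_k\}\big)=D(l,h(l))+o(1)\ge\delta\inf_{v\le l_1}(h(v)-v)+o(1).$$
This is impossible, because the infimum is positive. The statement for $U$ follows by reflection.

*Step 3: the balance cannot be kept.* Let $t^\pm$ maximize $\hat{\mathbb P}(0<\pm X\le t)-\rho t$ over $t\in[l_1,a]$. Comparison with $t=a$ shows that both sequences approach the top. They thus exceed $l_1$ for large $k$, which forces $t^+$ and $-t^-$ to be values of coefficients. Passing to a subsequence and reflecting if necessary, assume that $-t^-$ is removed before $t^+$.

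Put $l=L(t^+)$. Then $l_1<l<t^-\le a$, by (19). By (18) and (14),
$$(3l_1-a)\,d(l)\le D(l,a)=\hat D(l,t^+)+o(1)\le o(1).$$
So $l$ approaches the top as well, and $v=U(l)$ exceeds $l_1$ by (19). The value $-l$ is removed after $t^+$, so $v<t^+$.

The choice of $t^+$ gives $\hat{\mathbb P}(v<X\le t^+)\ge\rho(t^+-v)$. By (16) and the empirical form of (17), it follows that $\hat D(l,t^+)>\hat D(l,v)$ for large $k$. But (14) states that $\hat D(l,t^+)\le0\le\hat D(l,v)$, a contradiction. $\square$

## IV. Conclusions

We computed the exact coherence threshold of OMP and OLS for independent coefficients with a symmetric or one-signed law (Theorems 1 and 2). The two algorithms have the same threshold, and the simplex dictionary is extremal in every case. Random signs alone raise the classical constant from $1/2$ to $2/3$, and a unimodal density with mode zero raises it to $1$.

For the even unimodal laws of Theorem 3, the limit $1/k$ disappears once the support is well conditioned. We do not claim that the exponent $5/3$ in (2) is optimal. Basis Pursuit with random signs recovers a well-conditioned support when $k\mu^2\log n$ is small [20], and we do not know whether Oxx with normal coefficients matches this. For asymmetric laws taking both signs, Theorem 1 gives in general only a lower bound on the threshold.
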